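# The limits of robust low rank tensor approximation of singularly perturbed problems in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For analytic data and strictly positive $c$, Marcati, Rakhuba and Ulander approximated the solution of $-\delta^2u''+cu=f$ on an interval to accuracy $\varepsilon$ by a quantized tensor train (QTT) with $O(|\log\varepsilon|^3)$ parameters, uniformly in $\delta$. We study how far positivity can be relaxed. We consider analytic coefficients with $\operatorname{Im}c\ge0$ that take values in $(-\infty,0]$ at only finitely many points, and right-hand sides with $f/c$ analytic. In this class, a $\delta$-uniform polylogarithmic bound holds for all data if and only if the curve $c$ is tangent to $(-\infty,0]$ neither at an endpoint of the interval nor at a zero of $c$. Under this condition $O(|\log\varepsilon|^3/\log^2|\log\varepsilon|)$ parameters suffice, and this order is attained by $-\delta^2u''+xu=x^3$. When the condition fails, some data require a power of $1/\varepsilon$, and for zero-free $c$ we find the exact worst-case power. All results concern the standard QTT format, with dense cores and digits in their natural order.

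## 1. Introduction

Solutions of singularly perturbed equations develop thin layers, and an approximation method is called *robust* if its cost at a given accuracy stays bounded as the layers shrink. For reaction-diffusion problems with analytic data, $hp$ finite elements converge robustly at an exponential rate on meshes fitted to the layers [SS, Me]. Marcati, Rakhuba and Ulander [MRU, Theorem 1] obtained robust convergence without such a mesh. They compress a piecewise linear function on a fine uniform grid in QTT format, and reach energy error $\varepsilon$ with ranks $O(n)$ and $O(n^3)$ parameters, where $n=\log_2(1/\varepsilon)$.

Their theorem assumes $c\ge c_{\min}>0$. The format makes no reference to the position, width or shape of a layer, so one may hope that this assumption can be dropped. In this paper we find exactly where the theorem stops being true within a class of dissipative coefficients. We also show that, on its full range of validity in that class, the exponent $3$ cannot be lowered.

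### 1.1. Contributions of this paper

We study $-\delta^2u''+cu=cg$ with Dirichlet conditions. Here $c$ and $g$ are analytic, $\operatorname{Im}c\ge0$, and $c(x)\in(-\infty,0]$ for only finitely many $x$. This includes degenerate reaction terms and Helmholtz problems whose absorption vanishes at isolated points. Let $N(\varepsilon)$ be the number of QTT parameters needed for accuracy $\varepsilon$ at the worst $\delta$.

The main result is Theorem 4. It states that $N(\varepsilon)$ is polylogarithmic for all data exactly when
$$|c(x)-c(z)|\le C\operatorname{dist}\big(c(x),(-\infty,0]\big)$$
near every point $z$ that is an endpoint or a zero of $c$. Contact with the negative axis at other points has no effect.

We also give sharp rates on both sides of this condition.

- If it holds, then $N(\varepsilon)=O(n^3/\log^2n)$ (Theorem 1). If in addition $g''/c$ has a pole in $[0,1]$, this order is exact (Theorem 2).
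- If it fails and $c$ has no zeros, then $N(\varepsilon)\asymp\varepsilon^{-2\nu}$, where $\nu$ is the larger order of tangency at the two endpoints, provided the boundary value differs from $g$ at an endpoint of that order (Theorem 3).

For $g(x)=x^2$ and $u(0)=u(1)=1$, the results read as follows.

| $c(x)$ | $N(\varepsilon)$ |
|---|---|
| $x$ | $\asymp n^3/\log^2n$ |
| $-1+ix$ | $O(n^3/\log^2n)$ |
| $-1-x+ix^q$, with $q=2,3,\dots$ | $\asymp\varepsilon^{-2(q-1)}$ |

In the second row, piecewise polynomials need at least of order $\varepsilon^{-2}$ degrees of freedom at the worst $\delta$, whatever the mesh and degrees (Proposition 2). Thus QTT approximation is robustly exponential for some problems where $hp$ approximation is not.

The cubic lower bound uses a zero of $c$. We do not claim it for a fixed, strictly positive coefficient.

### 1.2. Rank bounds for tensor compressed functions

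The QTT format is due to Oseledets and Khoromskij [Os1, Kh]. Rank bounds for solutions of differential equations are usually obtained by encoding an $hp$ approximation [KS, MRS, MRU]. For a fixed analytic function, Ali and Nouy [AN] proved the rate $\exp(-bN^{1/3})$. Lindsey [Li] showed, by interpolating separately at each level, that ranks decrease with depth, and that bandwidth $\Omega$ costs ranks of at most about $\sqrt\Omega$. Bohun et al. [Bo] studied the singular values at fine levels for a fixed smooth function. To our knowledge, this literature contains neither a characterization of the coefficients that allow robust approximation nor lower bounds for the problems considered here.

Several of our tools are borrowed. The upper bounds use Lindsey's level-by-level argument, including his balance between bandwidth and number of cells. Lemma 4 is an optimally truncated WKB expansion, in the spirit of [Me, Ol]. Lemma 6 uses a semidiscrete form of Hörmander's almost orthogonality argument [Hö].

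### 1.3. Structure of the paper

Section 2 describes the problem and the tangency condition. Section 3 proves the polylogarithmic bound. Section 4 proves the lower bounds and the characterization, and Section 5 lists open questions.

## 2. Statement of the problem and notation

### 2.1. Statement of the problem

Let $I=(0,1)$, $0<\delta<1$ and $\alpha_0,\alpha_1\in\mathbb C$. We consider
$$\mathcal Lu:=-\delta^2u''+cu=cg\ \text{ in }I,\qquad u(0)=\alpha_0,\quad u(1)=\alpha_1,\tag{1}$$
and assume throughout that
$$c,g:\bar I\to\mathbb C\text{ are analytic},\qquad \operatorname{Im}c\ge0,\qquad c^{-1}\big((-\infty,0]\big)\text{ is finite}.\tag{H}$$
Writing the right-hand side as $cg$ is no restriction when $c$ has no zeros, so (H) contains the setting of [MRU]. It also allows every analytic $c\ge0$ other than $c\equiv0$. It excludes real coefficients that are negative somewhere, for which (1) has resonances. As in [MRU], errors are measured in the norm
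$$\|v\|_\delta=\big(\delta^2\|v'\|^2+\|v\|^2\big)^{1/2}.$$

**Definition 1.** Let $Z=\{0,1\}\cup c^{-1}(0)$. The coefficient $c$ is *nontangential at* $z\in Z$ if there is $C$ such that
$$|c(x)-c(z)|\le C\operatorname{dist}\big(c(x),(-\infty,0]\big)\quad\text{for all }x\in\bar I\text{ near }z.$$
It is *nontangential* if this holds at every $z\in Z$.

Let $\lambda=\sqrt c$, with $0\le\arg\lambda\le\pi/2$. By (H), $\operatorname{Re}\lambda>0$ outside a finite set. The definition takes two concrete forms.

*At a zero of order $m$*, write $c(z+t)=c_mt^m(1+O(t))$. Nontangency means that $c_mt^m$ is not a negative real number when $z+t\in\bar I$. Equivalently, $0\le\arg c\le\pi-\vartheta$ in a punctured neighborhood of $z$, for some $\vartheta>0$.

*At an endpoint with $c(z)\ne0$*, put $\kappa_z=\operatorname{Im}\lambda(z)$. Let $p_z$ and $q_z$ be the orders of vanishing at $z$ of $\lambda-i\kappa_z$ and $\operatorname{Re}\lambda$, and define the *order of tangency*
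$$\nu_z=q_z-p_z\ge0 .$$
If $c(z)$ is not negative, then $p_z=q_z=0$. If $c(z)<0$, then $p_z,q_z\ge1$ are the orders of $c-c(z)$ and $\operatorname{Im}c$. In both cases nontangency means $\nu_z=0$.

### 2.2. Notation

We write $\|\cdot\|$ for the $L^2$ norm and $n=\log_2(1/\varepsilon)$, with $\varepsilon$ always sufficiently small. The positive constants $C$ and $b$ may vary between occurrences. They depend on the data, but not on $\delta$, $\varepsilon$ or the grid, and the same holds for $O(\cdot)$ and $\asymp$. A quantity is $O(\delta^\infty)$ if it is $O(\delta^k)$ for every $k$.

## 3. Low rank QTT approximation

### 3.1. Quantized tensor trains

Let $h=1/(2^L+1)$. Let $V^L$ be the set of continuous, piecewise linear functions on the uniform grid of width $h$ with boundary values $\alpha_0,\alpha_1$. A *QTT representation* of $v\in V^L$ is a factorization
$$v\Big(h+h\sum_{\ell=1}^L2^{L-\ell}i_\ell\Big)=G_1(i_1)\cdots G_L(i_L),\qquad i_\ell\in\{0,1\},$$
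with $G_\ell(i)\in\mathbb C^{r_{\ell-1}\times r_\ell}$ and $r_0=r_L=1$. It has ranks $r_\ell$ and $\sum_\ell2r_{\ell-1}r_\ell$ parameters.

**Definition 2.** Consider all $L$ and all representations of functions $v\in V^L$ with $\|u-v\|_\delta\le\varepsilon$. Let $N(\varepsilon,\delta)$ be the least number of parameters among them, and $R(\varepsilon,\delta)$ the least maximal rank. Set
$$N(\varepsilon)=\sup_{0<\delta<1}N(\varepsilon,\delta),\qquad R(\varepsilon)=\sup_{0<\delta<1}R(\varepsilon,\delta).$$

The reflection $x\mapsto1-x$ flips every digit and preserves the ranks. We use it to exchange left and right.

For any $\ell\ge1$, put $H_\ell=2^{L-\ell}h$ and $x_j=h+jH_\ell$, $j\in\mathbb Z$. The *cells of level $\ell$* are the intervals $[x_j,x_{j+1})$ contained in $\bar I$. For $\ell<L$, the rows of the $\ell$-th *unfolding matrix* of $v$ list its nodal values on these cells. This matrix has rank at most $r_\ell$.

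For a function $y$ on $\bar I$, let $\operatorname{rk}_\ell(y,\eta)$ be the least dimension of a space of functions on $[0,H_\ell)$ that approximates every cell translate $y(x_j+\cdot)$ uniformly within $\eta$. Under addition of functions, both dimensions and tolerances add. Multiplication by $e^{i\kappa x}$, $\kappa\in\mathbb R$, changes neither.

**Lemma 1.** *Let $y\in H^2(I)$ and $r_\ell\ge\max\{1,\operatorname{rk}_\ell(y,C4^{-L})\}$ for $\ell<L$. Then some $v\in V^L$ with ranks at most $r_\ell$ satisfies*
$$\|y-v\|_\delta\le C\Big(h\|y''\|+2^{-L/2}+\big(h^{1/2}+\delta h^{-1/2}\big)\max_{z=0,1}|y(z)-\alpha_z|\Big).$$

*Proof.* We use the TT-SVD theorem [Os2, Theorem 2.2], whose proof is the same over $\mathbb C$. It says that if each unfolding is within Frobenius distance $\eta_\ell$ of a matrix of rank $r_\ell$, then the tensor is within $(\sum\eta_\ell^2)^{1/2}$ of a train with these ranks.

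For the interior nodal values of $y$, this gives Euclidean error $C\sqrt L\,2^{L/2}4^{-L}$. The corresponding piecewise linear function has $H^1$ norm at most $Ch^{-1/2}$ times this, which is $O(2^{-L/2})$. The other two terms are the interpolation error and the cost of correcting the boundary values by hat functions. ∎

Call $y$ *$L$-regular* if the following holds with constants $C$ and $\rho\in(0,1)$ independent of $L$ and $\delta$. For every $x\in\bar I\setminus Z$, there is a holomorphic function on the disc $|\zeta-x|<\rho\operatorname{dist}(x,Z)$ that is bounded by $2^{CL}$ and differs from $y$ by at most $C4^{-L}$ on the real diameter.

**Lemma 2.** *If $y$ is $L$-regular and $L\ge4$, then $\operatorname{rk}_\ell(y,C4^{-L})\le CL/\log L$ for all $\ell$.*

*Proof.* At most $C\sqrt L$ cells satisfy $\rho\operatorname{dist}(x_j,Z)<\sqrt L\,H_\ell$. Put their translates into the approximating space. On every other cell, the Taylor polynomial at $x_j$ of degree less than $k$ approximates the holomorphic function within $2\cdot2^{CL}L^{-k/2}$. This is at most $4^{-L}$ for some $k\le CL/\log L$. Add the polynomials of degree less than $k$ to the space. ∎

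### 3.2. Asymptotic structure of the solution

**Lemma 3.** *For each closed interval $K\subset\bar I$ there is $M$ such that*
$$\|v\|_{H^1(K)}\le M\delta^{-M}\|\mathcal Lv\|_{L^2(K)}\qquad\text{for all }v\in H^2(K)\cap H_0^1(K).$$

*Proof.* With $F=\mathcal Lv$, we have $\delta^2\|v'\|^2+\int c|v|^2=\int F\bar v$. If $c$ is real, then $c\ge0$ by (H), and Poincaré's inequality gives the claim.

Otherwise $\operatorname{Im}c$ is analytic and not identically zero. Hence, for some $k\ge1$, the set $\{\operatorname{Im}c<\eta^k\}$ has measure at most $C\eta$ for all $\eta\in(0,1)$. The real and imaginary parts of the identity give
$$\delta\|v'\|\le C(\|v\|+\|F\|),\qquad \|v\|^2\le C\eta\|v\|_\infty^2+\eta^{-k}\|F\|\|v\|.$$
Use $\|v\|_\infty^2\le2\|v\|\|v'\|$ and take $\eta$ to be a small multiple of $\delta$. Then $\|v\|\le C\delta^{-k}\|F\|$, and the bound on $v'$ follows. ∎

By the Fredholm alternative, (1) has a unique solution for every $\delta$, and
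$$\|u\|_{H^2(I)}\le C\delta^{-C}.\tag{2}$$

The next lemma will be applied both to (1) and to rescalings of it.

**Lemma 4.** *Let $K=[k_0,k_1]$ and $\Omega_r=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,K)<r\}$. Let $\lambda,G$ be holomorphic on $\Omega_{2\rho}$, with $1/M\le|\lambda|\le M$ and $|G|\le M$. Put*
$$\mathcal L_\mu=-\mu^2\partial^2+\lambda^2,\qquad\varphi_0(x)=\int_{k_0}^x\lambda,\qquad\varphi_1(x)=\int_x^{k_1}\lambda .$$
*The following holds for $0<\mu\le\mu_0$, with $\mu_0,C,b$ depending only on $K,\rho,M$.*

*(a) There are holomorphic functions $W,a_0,a_1$ on $\Omega_\rho$ with $|W-G|\le C\mu^2$, $|a_i|\le C$ and $a_i(k_i)=1$, such that, with $y_i=a_ie^{-\varphi_i/\mu}$,*
$$|\mathcal L_\mu W-\lambda^2G|\le Ce^{-b/\mu},\qquad|\mathcal L_\mu y_i|\le Ce^{-b/\mu}|e^{-\varphi_i/\mu}|\quad\text{on }K.$$

*(b) Suppose also that $\operatorname{Re}\lambda\ge0$ on $K$, that $\int_K\operatorname{Re}\lambda\ge1/M$, and that $\|v\|_{H^1(K)}\le M\mu^{-M}\|\mathcal L_\mu v\|$ on $H^2(K)\cap H^1_0(K)$. Then every solution of $\mathcal L_\mu U=\lambda^2G$ satisfies*
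$$\Big\|U-W-\sum_{i=0,1}(U-W)(k_i)\,y_i\Big\|_{H^1(K)}\le Ce^{-b/\mu}\big(1+|U(k_0)|+|U(k_1)|\big).$$

*Proof.* (a) Define
$$SG=\lambda^{-2}G'',\qquad Ta=\tfrac12\lambda^{-1/2}\int_{k_0}^x\lambda^{-1/2}a'',\qquad\hat a=\lambda(k_0)^{1/2}\lambda^{-1/2}.$$
After an integration by parts, $Ta$ involves only $a'$. Cauchy's estimate on $j$ equally spaced domains between $\Omega_{3\rho/2}$ and $\Omega_\rho$ therefore gives
$$|S^jG|\le C(C_0j)^{2j},\qquad|T^j\hat a|\le C(C_0j)^j\quad\text{on }\Omega_\rho .$$
Let $J+1=\lfloor1/(2C_0\mu)\rfloor$, and set
$$W=\sum_{j=0}^J\mu^{2j}S^jG,\qquad a_0=\sum_{j=0}^J\mu^jT^j\hat a .$$
The bounds on $W-G$ and $a_0$ follow by summation. The operator $a\mapsto2\lambda a'+\lambda'a$ annihilates $\hat a$ and maps $Ta$ to $a''$. Hence the residuals telescope:
$$\mathcal L_\mu W-\lambda^2G=-\lambda^2\mu^{2J+2}S^{J+1}G,\qquad\mathcal L_\mu y_0=-\mu^{J+2}(T^J\hat a)''e^{-\varphi_0/\mu}.$$
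This gives the stated bounds, since $2^{-J}\le Ce^{-b/\mu}$. The construction of $a_1$ is symmetric.

(b) We have $|e^{-\varphi_i/\mu}|\le1$ on $K$, and $y_i$ is exponentially small at the opposite endpoint. The function to be estimated thus has an exponentially small residual and exponentially small boundary values, both with the factor shown. Subtract its affine interpolant and apply the stability assumption. ∎

Suppose $c(0)\ne0$, and apply the lemma with $\mu=\delta$ on a zero-free interval $[0,k_1]$. Write $p=p_0$, $q=q_0$ and $\tilde\varphi(x)=\varphi_0(x)-i\kappa_0x$. For $x\in[0,k_1]$ and small complex $\zeta$,
$$\operatorname{Re}\tilde\varphi(x)\ge bx^{q+1},\qquad|\tilde\varphi'(\zeta)|\le C|\zeta|^p,\qquad|y_0(x)|+\delta|y_0'(x)|\le Ce^{-bx^{q+1}/\delta}.\tag{3}$$
The layer therefore has width $\delta^{1/(q+1)}$.

**Lemma 5.** *Let $c$ be nontangential at each of its zeros. There are $\rho_0,\theta,\mu_0>0$ such that the following holds for small $\delta$.*

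*(a) On $I'=\{x\in\bar I:\operatorname{dist}(x,c^{-1}(0))\ge\rho_0/2\}$,*
$$u=W+\sum_z\beta_zy_z+O(e^{-b/\delta})\quad\text{in }H^1(I').$$
*Here $W=g+O(\delta^2)$ is holomorphic on a fixed neighborhood of $I'$. The sum runs over endpoints with $c(z)\neq0$, $\beta_z=\alpha_z-W(z)$, and $y_z$ is the layer of Lemma 4, set to zero on components of $I'$ not containing $z$.*

*(b) Let $z$ be a zero of order $m$, let $d\le\rho_0$, and suppose $\mu:=\delta d^{-1-m/2}\le\mu_0$. For $x=z\pm d\tau\in I$ and $\tau\in[3/4,5/2]$,*
$$u(x)=g(x)+\delta^2d^{-m}W_d(\tau)+O(\delta^{-C}e^{-b/\mu}),\qquad W_d(\tau)=d^m\frac{g''(x)}{c(x)}+O(\mu^2).$$
*The functions $W_d$ are holomorphic and uniformly bounded on a fixed neighborhood of $[3/4,5/2]$.*

*(c) $\|u-g\|_\delta\le C\delta^\theta$.*

*Proof.* Choose $\rho_0$ so small that the discs of radius $4\rho_0$ about the points of $Z$ are disjoint. Require also that, on such a disc about a zero, $g$ and $c(\zeta)/(\zeta-z)^m$ are holomorphic, the latter stays close to $c_m$, and $\arg c\le\pi-\vartheta$ on $\bar I$. On a real interval in this disc, rotation by $e^{-i(\pi-\vartheta)/2}$ gives
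$$\Big|\int\delta^2|v'|^2+c|v|^2\Big|\ge\sin(\vartheta/2)\,[v]^2,\qquad[v]^2:=\int\delta^2|v'|^2+|c||v|^2.\tag{4}$$

(a) Apply Lemmas 3 and 4 on each component of $\{\operatorname{dist}(x,c^{-1}(0))\ge\rho_0/4\}$. By (2), the layers attached to interior endpoints have coefficients $O(\delta^{-C})$. They are exponentially small on $I'$, because $\operatorname{Re}\lambda>0$ almost everywhere.

(b) Put $\lambda_d(\tau)=d^{-m/2}\lambda(z\pm d\tau)$. In the variable $\tau$, the function $U=\delta^{-2}d^m(u-g)$ solves
$$-\mu^2U_{\tau\tau}+\lambda_d^2U=g''(x).\tag{5}$$
Lemma 4 applies on $[1/2,3]$ uniformly in $d$, since $\operatorname{Re}\lambda_d\ge b$ and stability follows from (4). Both layers are $O(e^{-b/\mu})$ on $[3/4,5/2]$. Conclude using (2) and $\delta^2d^{-m}=\mu^2d^2\le1$.

(c) On $I'$ the claim follows from (a) and (3). For a zero $z$ of order $m$, let $K=[z-\rho_0,z+\rho_0]\cap\bar I$ and $\omega=\delta^{2/(m+2)}$. Comparing $v$ on $|x-z|<\omega$ with its values on $\omega<|x-z|<2\omega$ gives
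$$\omega^m\|v\|^2_{L^2(K)}\le C[v]^2.$$
The function $u-g$ solves $\mathcal L(u-g)=\delta^2g''$. By (a), its boundary values on $K$ are $O(\delta^2)$, except at $z$ if $z\in\{0,1\}$. Lift them by an affine function of size $O(\delta^2)$ plus, in that case, a bounded multiple of $(1-|x-z|/\omega)_+$. This lifting $k$ has $[k]\le C\omega^{(m+1)/2}$. Testing with $u-g-k$ and using (4), we find
$$[u-g]\le C\big(\delta^2\omega^{-m/2}+[k]\big)\le C\omega^{(m+1)/2}.$$
So the $\delta$-norm of $u-g$ on $K$ is $O(\omega^{1/2})$. ∎

### 3.3. Rank bounds and error estimate

**Proposition 1.** *Let $c$ be nontangential, $L$ large and $\delta\ge2^{-L}$. Then $\operatorname{rk}_\ell(u,C4^{-L})\le CL/\log L$ for all $\ell$.*

*Proof.* Let $B$ be a large constant. By (2) and Gronwall's inequality, $u$ extends holomorphically to a fixed neighborhood of $\bar I$, where it is bounded by $C\delta^{-C}e^{C/\delta}$. If $\delta\ge1/(BL)$, then $u$ is $L$-regular and Lemma 2 applies. This step does not use nontangency.

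Now let $\delta<1/(BL)$, so that $e^{-b/\delta}\le4^{-L}$.

*The layers.* If $c(0)\neq0$, let $y=\beta_0a_0e^{-\tilde\varphi/\delta}$ on $[0,\rho_0]$ and $y=0$ elsewhere. By (3), there is $B_1$ such that $|y|\le C4^{-L}$ on $[x/2,1]$ whenever $x^{q+1}\ge B_1L\delta$. Near such $x$ we approximate $y$ by zero. The remaining $x$ are small if $B$ is large. Since $p=q$, they satisfy $|\tilde\varphi(\zeta)|\le CL\delta$ for $|\zeta-x|<x/2$. Hence $y$ is $L$-regular, and the truncated layer $e^{-i\kappa_0x/\delta}y$ obeys the required rank bound. The endpoint $1$ is treated in the same way.

*The remainder.* We check that $u$ minus the truncated layers is $L$-regular. At distance at least $\rho_0$ from the zeros of $c$, use $W$ from Lemma 5(a). At distance $d<\rho_0$ from a zero, the truncated layers vanish. Put $\mu=\delta d^{-1-m/2}$.

- If $\mu\le1/(BL)$, use Lemma 5(b). Its error is $O(4^{-L})$ because $\delta\ge2^{-L}$.
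- If $\mu>1/(BL)$, use $u$ itself. Gronwall's inequality in the variable $\tau$ bounds it by $C\delta^{-C}e^{C/\mu}\le2^{CL}$ on $|\tau-1|<1/4$.

Lemma 2 and addition of ranks complete the proof. ∎

**Theorem 1.** *Assume (H) and let $c$ be nontangential. Then, for all boundary values,*
$$R(\varepsilon)\le C\frac n{\log n},\qquad N(\varepsilon)\le C\frac{n^3}{\log^2n}.$$

*Proof.* It suffices to reach error $C\varepsilon$. Let $A=\max\{2,1/\theta\}$.

If $\delta\le\varepsilon^A$, then $\|u-g\|_\delta\le C\varepsilon$ by Lemma 5(c). Apply Lemmas 1 and 2 to $y=g$ with $L=\lceil2n\rceil$. As $h\asymp\varepsilon^2$ and $\delta\le\varepsilon^2$, the error is $O(\varepsilon)$.

If $\delta>\varepsilon^A$, take $L=\lceil A'n\rceil$, with $A'$ so large that $\delta\ge2^{-L}$ and, by (2), $h\|u''\|+2^{-L/2}\le C\varepsilon$. Apply Lemma 1 and Proposition 1 to $y=u$.

In both cases there are $O(n)$ cores, with ranks $O(n/\log n)$. ∎

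## 4. Lower bounds for QTT approximation

All lower bounds below use only the $L^2$ part of the error.

For a continuous function $F$, let $D_\ell(F)$ be the dimension of the span of its cell translates $F(x_j+\cdot)$, restricted to $(0,H_\ell/2)$. Let $v\in V^L$. If $\ell<L$, each restricted translate of $v$ is a fixed linear function of the corresponding row of the unfolding. If $\ell\ge L$, it is affine. Hence
$$D_\ell(v)\ge3\quad\Longrightarrow\quad\ell<L\ \text{ and }\ r_\ell\ge D_\ell(v).\tag{6}$$
Moreover, for every polynomial $P$,
$$D_\ell(v)\ge D_\ell(v-P)-\deg P-1.\tag{7}$$

### 4.1. Optimality of the cubic exponent

**Theorem 2.** *Assume (H), let $c$ be nontangential, and suppose that $g''/c$ has a pole in $\bar I$. Then, for all boundary values,*
$$R(\varepsilon)\asymp\frac n{\log n},\qquad N(\varepsilon)\asymp\frac{n^3}{\log^2n}.$$

*Proof.* The upper bounds are Theorem 1. After a reflection, the pole is at a point $z<1$. Let $m$ be the order of $c$ at $z$, and write $(g''/c)(z+t)=\beta t^{-s}(1+O(t))$ with $\beta\neq0$ and $1\le s\le m$. Set
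$$\delta=\varepsilon^{1/3},\qquad\sigma=\frac1{4m+4},$$
and let $P$ be the Taylor polynomial of $g$ at $z$ of degree $3/\sigma$.

For $\delta^{2\sigma}\le d\le\delta^\sigma$, the parameter $\mu$ of Lemma 5(b) satisfies $\mu^2\le d^{s-m}\mu^2\le\delta$. Suppose that $v\in V^L$ and $\|u-v\|\le\varepsilon$, and put $F=(v-P)/(\beta\delta^2d^{-s})$. Lemma 5(b) gives
$$\|F(z+d\tau)-\tau^{-s}\|_{L^2(1,2)}\le C\big(d+\delta+\varepsilon\delta^{-2}d^{s-1/2}\big)\le C\delta^\sigma.\tag{8}$$

Let $k=\lfloor b_1n/\log n\rfloor$, with $b_1>0$ to be chosen. The choice $d=2kH_\ell$ lies in the above range for at least $bn$ consecutive levels $\ell$. Fix such a level. In the variable $\tau$ its cells have length $\eta=1/(2k)$, so $[1,2]$ contains $k$ of them. Call their left endpoints $\tau_1,\dots,\tau_k$.

Suppose $D_\ell(F)<k$. Then a linear combination of the $k$ restricted translates vanishes, with coefficients normalized by $\max|\gamma_j|=|\gamma_i|=1$. By (8), the rational function
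$$\sum_{j=1}^k\frac{\gamma_j}{(\tau_j+y)^s}=\frac{Q(y)}{\prod_j(\tau_j+y)^s},\qquad\deg Q<sk,$$
has norm at most $Ck\delta^\sigma$ in $L^2(0,\eta/2)$. Its denominator is at most $2^{sk}$ there. Expanding $Q$ in Legendre polynomials on $(0,\eta/2)$ gives $|Q(y)|\le(C/\eta)^{sk}\|Q\|_{L^2(0,\eta/2)}$ for $|y|\le2$. Therefore
$$\eta^{sk}\le\prod_{j\ne i}|\tau_j-\tau_i|^s=|Q(-\tau_i)|\le(C/\eta)^{sk}\,2^{sk}\,Ck\delta^\sigma .$$
This implies $2^{\sigma n/3}\le(Ck)^{2sk}$, which is false if $b_1$ is small.

Hence $D_\ell(F)\ge k$. By (6) and (7), $r_\ell\ge k/2$ on at least $bn$ consecutive levels. ∎

**Example 1.** Theorem 2 applies to $-\delta^2u''+xu=x^3$. For fixed $\delta$, its solution is the $H^1$ limit as $\eta\downarrow0$ of the solutions with $c=x+\eta$ and $g=x^2$, which satisfy the hypotheses of [MRU]. So no bound of order $o(n^3/\log^2n)$ holds for this family with a constant independent of $c_{\min}=\eta$.

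### 4.2. Ranks of waves with varying frequency

A wave of constant frequency has rank one. If the frequency drifts enough, the translates to different cells become almost orthogonal.

**Lemma 6.** *For every $M$ there is $C_1$ with the following property. Let $\Lambda\ge C_1$ and $Y=A_+e^{i\Theta}+A_-e^{-i\Theta}$ on $[1,2]$, where $\Theta$ is real and*
$$|\Theta'|,|\Theta''|\ge\Lambda/M,\qquad\|\Theta''\|_{C^2}\le M\Lambda,\qquad\|A_\pm\|_{C^1}\le M,\qquad|A_+|\ge1/M.$$
*Let $\tau\mapsto z\pm d\tau$ map $[1,2]$ into $\bar I$, and let $F$ be continuous with $\|F(z\pm d\,\cdot)-Y\|_{L^2(1,2)}\le1/C_1$. Then, for every $L$, two consecutive levels satisfy $D_\ell(F)\ge\sqrt\Lambda/C_1$.*

*Proof.* The hypotheses on $Y$ are invariant under $\tau\mapsto3-\tau$, so we may take the plus sign. Constants in this proof depend only on $M$.

For two consecutive levels, $\eta=H_\ell/d$ lies in $[\Lambda^{-1/2},4\Lambda^{-1/2}]$. Fix one of them. Let $\tau_1<\dots<\tau_k$ be the left endpoints of the cells contained in $[1,2]$, so that $k\ge1/(2\eta)$. Fix a real $\chi\in C_c^\infty(0,1/2)$ with integral one, and define in $L^2(0,1/2)$
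$$Y_j(s)=Y(\tau_j+\eta s),\qquad F_j(s)=F\big(z+d(\tau_j+\eta s)\big),\qquad E_j(s)=\chi(s)e^{i\Theta(\tau_j+\eta s)}.$$

For $j\ne l$, the phase $\Phi(s)=\Theta(\tau_j+\eta s)-\Theta(\tau_l+\eta s)$ satisfies $|\Phi'|\ge|j-l|/M$ and $|\Phi''|+|\Phi'''|\le C|j-l|$. Two integrations by parts give $|\langle E_j,E_l\rangle|\le C|j-l|^{-2}$. The Gram matrix of the $E_j$ is therefore bounded in operator norm, and $\sum_j|\langle e,E_j\rangle|^2\le C$ for every unit vector $e$. If $\Pi$ is the orthogonal projection onto the span of the $F_j$, summing over an orthonormal basis of that span gives
$$\sum_j\|\Pi E_j\|^2\le C\,D_\ell(F).\tag{9}$$

One integration by parts in the term containing $A_-$ shows that $\langle Y_j,E_j\rangle=A_+(\tau_j)+O(\Lambda^{-1/2})$. Also $\sum_j\|F_j-Y_j\|^2\le2k/C_1^2$, so $\|F_j-Y_j\|\le2/C_1$ for at least half of the indices. If $C_1$ is large, these indices satisfy $\|F_j\|\le C$ and $|\langle F_j,E_j\rangle|\ge1/(2M)$. For them $\|\Pi E_j\|\ge b$, and (9) gives $D_\ell(F)\ge bk$. ∎

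We shall apply the lemma to multiples of $v-P$, where $P$ is a polynomial of degree $o(\sqrt\Lambda)$. By (6) and (7), $v$ then has two consecutive ranks at least $b\sqrt\Lambda$, and hence at least $b\Lambda$ parameters.

### 4.3. Tangency at an endpoint

**Proposition 2.** *Assume (H), $c(0)<0$ and $\alpha_0\ne g(0)$.*

*(a) If $\nu_0\ge1$, then $R(\varepsilon)\ge b\varepsilon^{-\nu_0}$ and $N(\varepsilon)\ge b\varepsilon^{-2\nu_0}$.*

*(b) Whatever the value of $\nu_0$, for each small $\varepsilon$ there is $\delta$ such that every piecewise polynomial $v$ with $\|u-v\|\le\varepsilon$ satisfies $\sum_j(\deg v_j+1)\ge b\varepsilon^{-2q_0}$, where the $v_j$ are its pieces.*

*Proof.* Write $p=p_0$ and $q=q_0$. Put $d=B\varepsilon^2$ and $\delta=d^{q+1}$, with $B$ a large constant. Apply Lemma 4 on a short zero-free interval $[0,k_1]$. By (2), the layer at $k_1$ is exponentially small on $[d,2d]$. Thus, if $\|u-v\|\le\varepsilon$ and $F=(v-g(0))/(\alpha_0-g(0))$,
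$$\|F(d\,\cdot)-A_+e^{i\Theta}\|_{L^2(1,2)}\le C(d+B^{-1/2}),\tag{10}$$
where
$$A_+(\tau)=e^{-\operatorname{Re}\varphi_0(d\tau)/\delta},\qquad\Theta(\tau)=-\operatorname{Im}\varphi_0(d\tau)/\delta .$$
The function $A_+$ is bounded in $C^1$ and bounded below, and $|\Theta'|\asymp d/\delta=d^{-q}$. These constants do not depend on $B$ once $d$ is small.

(a) Since $q>p$, the function $\operatorname{Im}\lambda-\kappa_0$ vanishes at $0$ to order exactly $p\ge1$. So $|\Theta''|\asymp\Lambda$ and $\|\Theta''\|_{C^2}\le C\Lambda$, with $\Lambda=d^{p+1}/\delta=d^{-\nu_0}$. For large $B$, Lemma 6 applies with $A_-=0$ and gives the claim.

(b) The interval $[1,2]$ contains $\asymp d^{-q}$ disjoint full periods of $\cos\Theta$, each of length $\asymp d^q$. A period on which $\operatorname{Re}F$ does not change sign contributes at least $bd^q$ to the square of the left side of (10). For large $B$, it follows that $\operatorname{Re}F$ changes sign on at least half of the periods. It has at most $\sum_j(\deg v_j+1)$ sign changes in total. ∎

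For $c=-1+ix$ we have $p_0=q_0=1$. Part (b) then excludes robust exponential $hp$ convergence, while Theorem 1 applies.

**Theorem 3.** *Assume (H), let $c$ have no zeros, and let $\nu=\max\{\nu_0,\nu_1\}\ge1$. Then*
$$R(\varepsilon)\le C\varepsilon^{-\nu},\qquad N(\varepsilon)\le C\varepsilon^{-2\nu}.$$
*Both orders are exact if $\alpha_z\ne g(z)$ at an endpoint with $\nu_z=\nu$.*

*Proof.* The lower bounds are Proposition 2(a). For the upper bounds, the case $\delta\le\varepsilon^A$ is handled as in Theorem 1, since Lemma 5 applies. Otherwise take $L=\lceil A'n\rceil$ with $A'$ large. If $\delta\ge1/(BL)$, then $u$ is $L$-regular, as in Proposition 1, and the cost is polylogarithmic.

Let $\varepsilon^A<\delta<1/(BL)$. Lemma 5(a) now holds on all of $\bar I$, with remainder $O(4^{-L})$. We replace each layer $y_z$ by a function $\tilde y_z$, which we describe for $z=0$. Let $w=\delta^{1/(q+1)}$.

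If $w\le\varepsilon^2$, take $\tilde y_0=e^{-x/\delta}$. This has rank one, and $\|y_0-\tilde y_0\|_\delta\le C\sqrt w\le C\varepsilon$ by (3).

If $w>\varepsilon^2$, take
$$\tilde y_0(x)=\chi(x/X)\,y_0(x),\qquad X=w\big(B_2\log(ew/\varepsilon^2)\big)^{1/(q+1)}.$$
Here $\chi$ is the $C^1$ function that equals $1$ on $[0,1]$, is cubic on $[1,2]$ and vanishes beyond $2$. For a large constant $B_2$, (3) gives
$$\|y_0-\tilde y_0\|_\delta^2\le Cwe^{-b(X/w)^{q+1}}\le C\varepsilon^2.$$
Taking $B$ large makes $X$ small.

Consider a level with cell width $H$. The function $\tilde y_0$ is nonzero on at most $2X/H+2$ cells. If $H\le X$, put $\Omega=X^p/\delta$. By (3), $a_0e^{-\tilde\varphi/\delta}$ is bounded by $Ce^{C\Omega H}$ on the disc of radius $2H$ about the left endpoint of each such cell. Its Taylor polynomial of degree $C(\Omega H+L)$ is then accurate to $4^{-L}$ on the cell. The cutoff raises the degree by three and creates at most two exceptional cells. Hence, at every level,
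$$\operatorname{rk}_\ell(\tilde y_0,C4^{-L})\le C\min\{X/H_\ell,\ \Omega H_\ell\}+CL .$$
The minimum is at most $\sqrt{X\Omega}$, and its squares sum over $\ell$ to $O(X\Omega)$. Since $\log(es)\le s$,
$$X\Omega\le Cw^{-\nu}\log(ew/\varepsilon^2)\le Cw^{1-\nu}\varepsilon^{-2}\le C\varepsilon^{-2\nu}.$$

Finally apply Lemma 1 to $y=W+\beta_0\tilde y_0+\beta_1\tilde y_1$. Here $W$ is $L$-regular, $\|y''\|\le C\delta^{-2}$, and the boundary values are correct within $O(4^{-L})$. We obtain error $O(\varepsilon)$ with ranks $O(\varepsilon^{-\nu}+L)$ and $O(\varepsilon^{-2\nu}+L^3)$ parameters. ∎

### 4.4. Tangency at a zero

At an interior zero there is no boundary value with which to launch a wave. We show that a suitable polynomial source always launches one.

**Proposition 3.** *Assume (H), and suppose that $c$ fails to be nontangential at one of its zeros. Then there are a polynomial $g$, boundary values and $\gamma>0$ such that $R(\varepsilon)\ge\varepsilon^{-\gamma}$ for all small $\varepsilon$.*

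*Proof.* Let $z$ be the zero, $m$ its order and $t=x-z$. After a reflection, $z<1$ and $c_m<0$. Call a side of $z$ *oscillatory* if it lies in $I$ and $c_mt^m<0$ there. The right side is oscillatory, and so is the left side if $z>0$ and $m$ is even. Put
$$\omega=\delta^{2/(m+2)},\qquad d=\delta^{2/(m+4)},\qquad V=u-g.$$

*Step 1: it suffices to bound a wave amplitude from below.* On an oscillatory side, use the variable $\tau=|t|/d\in[1,2]$. The rescaling in (5) now has $\mu=d$, and
$$-\mu^2V_{\tau\tau}+\lambda_d^2V=\mu^2d^2g'',\qquad\lambda_d=i|c_m|^{1/2}\tau^{m/2}+O(d)$$
on a complex neighborhood of $[1,2]$. Lemma 4(a) gives a bounded holomorphic $W$ that solves this equation up to $O(e^{-b/\mu})$.

The functions $e_\pm=\lambda_d^{-1/2}\exp(\pm\mu^{-1}\int_1^\tau\lambda_d)$ are bounded on $[1,2]$, because $\operatorname{Re}\lambda_d=O(\mu)$. They solve $e''=(\mu^{-2}\lambda_d^2+Q)e$ with $Q=\lambda_d^{1/2}(\lambda_d^{-1/2})''$ bounded, and their Wronskian has modulus $2/\mu$. Define $\Gamma_\pm(\tau)$ by
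$$V-W=\Gamma_+e_++\Gamma_-e_-,\qquad(V-W)_\tau=\Gamma_+e_+'+\Gamma_-e_-'.$$
Variation of constants gives $|\Gamma_\pm'|\le C\mu(|\Gamma_+|+|\Gamma_-|)+Ce^{-b/\mu}$. With $\Gamma=\max|\Gamma_\pm(1)|$, it follows that
$$\Gamma_\pm(\tau)=\Gamma_\pm(1)+O(\mu\Gamma+e^{-b/\mu}).\tag{11}$$

We shall find data and a constant $A$ such that
$$\text{for every small }\delta,\quad\Gamma\ge\delta^A\text{ on some oscillatory side}.\tag{12}$$
Given (12), take $\varepsilon=\delta^{A+1}$. By analyticity, a polynomial $P$ of degree $O(\log(1/\delta))$ approximates $g+W$ within $\varepsilon$ for $\tau\in[1,2]$. If $\|u-v\|\le\varepsilon$, then by (11)
$$\frac{v-P}\Gamma=\frac{\Gamma_+(1)e_++\Gamma_-(1)e_-}\Gamma+O\big(d+\delta d^{-1/2}\big)\quad\text{in }L^2(1,2).$$
The main term satisfies the hypotheses of Lemma 6 with $\Lambda=1/d$, since $m\ge1$. So $v$ has a rank at least $bd^{-1/2}$, which is a constant times a positive power of $1/\varepsilon$. It remains to prove (12).

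*Step 2: homogeneous solutions grow and decay at most polynomially.* Let $\mathcal L\psi=0$. On an oscillatory side put $E=\delta^2|\psi'|^2-(\operatorname{Re}c)|\psi|^2$. Since $-\operatorname{Re}c\asymp|t|^m$ and $\operatorname{Im}c=O(|t|^{m+1})$, differentiation gives
$$|E'|\le C\big(|t|^{-1}+\delta^{-1}|t|^{1+m/2}\big)E .$$
The second term has bounded integral over $|t|\le4d$, by the choice of $d$. For $|t|\le\omega$, the equation has bounded coefficients in the variable $t/\omega$. Consequently $S(t)=(|\psi|^2+\omega^2|\psi'|^2)(z+t)$ satisfies
$$C^{-1}(1+|t|/\omega)^{-C}S(0)\le S(t)\le C(1+|t|/\omega)^CS(0)\tag{13}$$
for $|t|\le4d$ on an oscillatory side.

If $z=0$, take $g=0$ and $\alpha_0=\alpha_1=1$, so that $W=0$. The lower bound in (13), with $\psi=u$ and $t=d$, proves (12). From now on let $z\in I$.

*Step 3: a nonvanishing moment.* Choose a homogeneous solution $\psi$ with $S(0)=1$ as follows.

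If $m$ is even, take $\psi(z)=1$ and $\psi'(z)=0$.

If $m$ is odd, then $\operatorname{Re}c\ge b|t|^m$ on some fixed interval $[z-\rho,z]$, and we require $\psi(z-\rho)=0$. On this interval $\delta^2(|\psi|^2)''\ge2(\operatorname{Re}c)|\psi|^2$. Hence $|\psi|^2$ is convex, nondecreasing and at most $1$. Comparison with a hyperbolic cosine on $-d\le t\le-d/2$ gives
$$|\psi|\le Ce^{-b/d}\qquad\text{for }-2d\le t\le-d.\tag{14}$$

In both cases $|\psi|\le C(1+|t|/\omega)^C$ for $|t|\le4d$. As $\delta\to0$, every sequence of the functions $s\mapsto\psi(z+\omega s)$ has a locally uniformly convergent subsequence. The limit is a nonzero solution of
$$\Psi''=c_ms^m\Psi$$
of polynomial growth. It is unique up to a factor of modulus one. For even $m$ this holds because the Cauchy data are fixed. For odd $m$, the limit is bounded on $(-\infty,0]$, and such solutions form a space of dimension at most one: by convexity, a nonzero solution vanishing at $0$ is unbounded there.

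The Fourier transform of the tempered distribution $\Psi$ satisfies
$$c_m(i\partial_\xi)^m\hat\Psi=-\xi^2\hat\Psi .$$
This equation has no singular points, so $\hat\Psi$ is a smooth classical solution. As it is nonzero, $\hat\Psi^{(j)}(0)\ne0$ for some $j<m$. Fix this $j$, and fix $\chi\in C_c^\infty(-2,2)$ equal to $1$ near $[-1,1]$. By Parseval's identity and the smoothness of $\hat\Psi$,
$$\lim_{T\to\infty}\int\chi(s/T)s^j\Psi(s)\,ds=i^j\hat\Psi^{(j)}(0)\ne0.\tag{15}$$

To transfer this to $\psi$, let $\omega\le r\le d$, and let $\eta$ be smooth, supported in $r\le|t|\le4r$, with $|\eta^{(k)}|\le C_kr^{-k}$. The equation gives $\int\eta\psi=\int\delta^2(\eta/c)''\psi$, and each use of this identity gains a factor $(\omega/r)^{m+2}$. Therefore
$$\Big|\int\eta\psi\Big|\le C_k'\,r\,(\omega/r)^k\qquad\text{for every }k.\tag{16}$$
Set $\mathcal M(r)=\omega^{-j-1}\int\chi(t/r)t^j\psi\,dt$. A dyadic decomposition and (16) give $|\mathcal M(d)-\mathcal M(T\omega)|\le C/T$ for $1\le T\le d/\omega$. Choose $T$ large and then $\delta$ small. By (15),
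$$|\mathcal M(d)|\ge b.$$

*Step 4: the source launches a wave.* Choose a polynomial $g$ with $g''=t^j$, and any boundary values. Then $\mathcal LV=\delta^2t^j$. Multiply by $\chi_d\psi$, where $\chi_d=\chi(t/d)$, and integrate by parts:
$$\omega^{j+1}\mathcal M(d)=\int\psi\,(\chi_d''V+2\chi_d'V')\,dt .$$
The integrand is supported in $d\le|t|\le2d$. A side that is not oscillatory contributes $O(\delta^\infty)$, by (2) and (14).

On an oscillatory side, split $V=W+(V-W)$. The part containing $W$ contributes $O(\delta^\infty)$, by (16) with $r=d$. The remaining part contributes at most $C\delta^{-C}(\Gamma+e^{-b/d})$, by (11) and (13). The left side has modulus at least $b\omega^{j+1}$, so (12) follows. ∎

We can now state the characterization.

**Theorem 4.** *Let $c$ be analytic on $[0,1]$, with $\operatorname{Im}c\ge0$ and $c^{-1}((-\infty,0])$ finite. For problem (1), the following are equivalent.*

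1. *The coefficient $c$ is nontangential.*
2. *For all analytic $g$ and all boundary values, $N(\varepsilon)=O(n^3/\log^2n)$.*
3. *For all polynomials $g$, all boundary values and all $\gamma>0$, $N(\varepsilon)=O(\varepsilon^{-\gamma})$.*

*Proof.* Theorem 1 shows that 1 implies 2, and 2 clearly implies 3. Suppose that nontangency fails at $z\in Z$. If $c(z)\ne0$, then $z$ is an endpoint with $c(z)<0$ and $\nu_z\ge1$. Proposition 2(a), with $g=0$ and $\alpha_0=\alpha_1=1$, contradicts 3. If $c(z)=0$, then Proposition 3 contradicts 3, since $N(\varepsilon)\ge R(\varepsilon)$. ∎

## 5. Conclusions and future work

Within the class (H), robust exponential QTT convergence holds for all data precisely when the coefficient is nontangential. On that class the worst-case error with $N$ parameters is $\exp(-\Theta((N\log^2N)^{1/3}))$, so the cube root in [MRU] can be improved only by a logarithmic factor. Robust exponential convergence fails when an endpoint or a zero of $c$ emits a wave whose frequency drifts faster than the wave is damped.

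Proposition 3 does not identify the exact algebraic exponent at a tangential zero. Our lower bounds also leave open what can be gained by reordering the digits. Finally, these are approximation results: computing the approximations would require a preconditioner that stays stable for degenerate or complex coefficients.
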